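# NON-NEGATIVE SUPER-RESOLUTION WITH ROUGH WINDOWS CAN BEAT THE SQUARE-ROOT RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well $m\ge 2k+1$ noisy samples and non-negativity alone can localize $k$ point sources on an interval. Stability estimates for this problem bound the mass that a consistent measure places at distance $\epsilon$ or more from the sources by $C\epsilon^{-p}\delta$, where $\delta$ is the noise level. We determine the infimum of $p$ over windows. With $n=\lfloor (m-1)/k\rfloor$, it equals $n/(n-1)$ for Lipschitz windows and $1+\beta+(1-\beta)/(n-1)$ for $C^{1,\beta}$ windows. The lower bound holds for any fixed sampling functions of this regularity, at almost every source configuration. It is approached, uniformly over sources with a prescribed separation, by equispaced samples of small rough perturbations of a Gaussian. Thus the usual exponent $p=2$ can be beaten exactly when $m>3k$, whereas Lipschitz Chebyshev systems have $p\ge2$ almost everywhere. Our windows give Wasserstein error $O(\delta^{1/p})$, and the limiting exponent $1-1/n$ is optimal among Lipschitz windows when $k$ divides $m-1$.

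***Index Terms***— Super-resolution, feasibility programs, lower bounds, window design, dual certificates.

## 1. PROBLEM SETUP

Suppose that a few point sources are observed through a blurring device, and that we accept any non-negative measure which explains the observations. Eftekhari, Tanner, Thompson, Toader and Tyagi [1] showed that this is stable for suitable Lipschitz windows, with an error of order $\delta^{1/p}$ for some $p>1$. In this paper we ask how small $p$ can be made by the choice of window.

Let $I=[0,1]$ and
$$x=\sum_{i=1}^k a_i\delta_{t_i},\qquad a_i>0,$$
where $T=(t_1,\dots,t_k)$ consists of distinct points of $I$. For sampling functions $\Phi=(\phi_1,\dots,\phi_m)$, write $\Phi z=\int_I\Phi(t)\,z(\mathrm dt)$. The main example is $\phi_j(t)=\phi(t-s_j)$, with a window $\phi$ and sample locations $s_j$. Given data with $\|y-\Phi x\|_2\le\delta$, we consider the program
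$$\text{find } z\ge0 \text{ subject to } \|y-\Phi z\|_2\le\delta. \tag{1}$$
Every solution satisfies $\|\Phi(z-x)\|_2\le2\delta$. Conversely, every $z\ge0$ with this property is a solution for some admissible $y$.

Put $D_T(u)=\min_i|u-t_i|$ and $T_\epsilon^C=\{u\in I:D_T(u)\ge\epsilon\}$. We measure the error by $z(T_\epsilon^C)$, as in [1], and by
$$d_{GW}(x,z)=\sup\Big\{\int\psi\,\mathrm d(z-x):\ |\psi|\le1,\ \operatorname{Lip}\psi\le1\Big\}.$$
This is the dual form [3] of the generalized Wasserstein distance used in [2].

### 1.1. Comparison with other techniques

For Chebyshev systems, $2k+1$ exact samples determine $x$ among non-negative measures [1, 2], a result which builds on [4, 5]. For the Gaussian window and suitably placed samples, [2] obtains $d_{GW}=O(\delta^{1/7})$. The usual sharper analysis uses dual certificates with quadratic growth at the sources [6, 7, 8]. It corresponds to $p=2$ and to the rate $\delta^{1/2}$.

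Linear rates are known for a particular regularized estimator under a non-degeneracy condition [9], and when both measures are sparse and separated [10]. Those results do not control all solutions of Program (1). To our knowledge, neither a fixed system with $p<2$ uniformly over source locations nor a lower bound depending on $m/k$ has appeared before.

Our lower bound is a quantitative relative of the fact that a convex body has few points with large normal cones [11]. Our construction adds oscillations at separated scales, as in Nash's iteration [12]. Its building block is a reflected Gray code, which makes the dual coefficients nearly fill a cube, in the spirit of Whitney's arc of critical points [13].

## 2. OPTIMAL STABILITY EXPONENTS

**Definition 1. (Stability exponent)** Let $F_T(\epsilon)\in[0,\infty]$ be the least constant such that
$$z(T_\epsilon^C)\le F_T(\epsilon)\,\|\Phi(z-x)\|_2\qquad\text{for all } z\ge0 .$$
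The stability exponent $p(T)$ is the infimum of those $p>0$ for which $F_T(\epsilon)=O(\epsilon^{-p})$ as $\epsilon\to0$.

Thus $2F_T(\epsilon)$ is the best possible coefficient of $\delta$ in the bounds (10) and (13) of [1]. It does not depend on the amplitudes, as we show in Section 3.

Let $\mathcal H_0$ be the space of Lipschitz functions. For $0<\beta<1$, let $\mathcal H_\beta=C^{1,\beta}$ be the space of functions with a $\beta$-Hölder derivative. Throughout, $m\ge2k+1$, $0\le\beta<1$, and
$$n=\Big\lfloor\frac{m-1}{k}\Big\rfloor,\qquad p_*=1+\beta+\frac{1-\beta}{n-1}. \tag{2}$$
Recall that $m$ continuous functions form a *Chebyshev system* on $I$ if each non-trivial linear combination has at most $m-1$ zeros there.

**Theorem 2. (Lower bound for general sampling functions)** *If $\phi_1,\dots,\phi_m\in\mathcal H_\beta(I)$, then $p(T)\ge p_*$ for almost every $T\in I^k$. If they also form a Chebyshev system, then $p(T)\ge2$ for almost every $T$.*

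**Theorem 3. (Matching bound for perturbed Gaussian windows)** *Let $p>p_*$, let $\sigma,\Delta>0$, and take $s_j=(j-1)/(m-1)$. Every neighbourhood of $g(t)=e^{-t^2/\sigma^2}$ in $\mathcal H_\beta([-1,1])$ contains a positive, continuously differentiable window $\phi$ with the following property. There is a constant $C$ such that, whenever the $k$ sources are pairwise at least $\Delta$ apart, every solution $z$ of Program (1) satisfies*
$$\int_I D_T^p\,\mathrm dz\le C\delta, \tag{3}$$
$$d_{GW}(x,z)\le C\big(\delta+\|x\|_{TV}^{1-1/p}\,\delta^{1/p}\big). \tag{4}$$
*In particular, $p(T)\le p$.*

For Lipschitz windows, the optimal exponent is therefore $2$ for $2k<m\le3k$, then $3/2$ for $3k<m\le4k$, then $4/3$, and so on. The Chebyshev property, which gives uniqueness in [1], is an obstruction to optimal stability once $m>3k$.

**Theorem 4. (Lower bound in Wasserstein distance)** *Let $\Phi$ be Lipschitz. The following holds for almost every $T$ and every $x$ with support $T$. If $d_{GW}(x,z)=O(\delta^\alpha)$ as $\delta\to0$, uniformly over $z\ge0$ with $\|\Phi(z-x)\|_2\le\delta$, then*
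$$\alpha\le1-\frac{k}{m-1}.$$

When $m=nk+1$, Theorems 3 and 4 identify $1-1/n$ as the optimal Wasserstein exponent for Lipschitz windows. For other $m$ they only place it between $1-1/n$ and $1-k/(m-1)$. We do not decide whether $p_*$ is attained when $n\ge3$. The window in Theorem 3 depends on all the stated parameters, and $C$ may be large, so the gain is asymptotic in $\delta$.

## 3. LOWER BOUNDS FOR GENERAL SAMPLING FUNCTIONS

Write $q_b=\sum_jb_j\phi_j$. We call $b$ a *certificate of order $p$* for $T$ if $q_b=0$ on $T$ and $q_b\ge D_T^p$ on $I$. Vector norms are Euclidean, and the positive constants $c,C$ may change from line to line.

**Lemma 5. (Certificates are necessary)** *If $p>p(T)$, then $T$ has a certificate of order $p$.*

*Proof.* The positive multiples of the measures $z-x$, with $z\ge0$, form the cone $\mathcal C$ of signed measures that are non-negative off $T$. Hence $F_T$ depends only on $T$.

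Suppose that $T_\epsilon^C\neq\emptyset$. The convex set $\{\Phi\nu:\nu\in\mathcal C,\ \nu(T_\epsilon^C)\ge1\}$ has distance at least $1/F_T(\epsilon)$ from the origin. Separation gives $b_\epsilon$ with $\|b_\epsilon\|\le F_T(\epsilon)$ and $\int q_{b_\epsilon}\mathrm d\nu\ge1$ for all these $\nu$. In particular, $q_{b_\epsilon}\ge1$ on $T_\epsilon^C$. Adding large multiples of $\delta_u$ or $\pm\delta_{t_i}$ to $\nu$ shows that $q_{b_\epsilon}\ge0$ on $I$ and $q_{b_\epsilon}=0$ on $T$. If $T_\epsilon^C=\emptyset$, put $b_\epsilon=0$.

The series $2^p\sum_{j\ge0}2^{-jp}b_{2^{-j}}$ converges and is a certificate of order $p$. ∎

The next lemma shows that fast growth at a typical point costs many dimensions.

**Lemma 6. (Cost of one source)** *Let $\Phi\in\mathcal H_\beta$, let $d\ge1$ be an integer, and let $1+\beta<p<1+\beta+(1-\beta)/d$. Let $K\subset\mathbb R^m$ be a convex cone with $q_b\ge0$ on a closed interval $J\subset I$ for all $b\in K$. Put $K_t=\{b\in K:q_b(t)=0\}$. Then the set $E$ of points $t\in J$ with both of the following properties has measure zero:*

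1. *$\dim K-\dim K_t\le d+1$;*
2. *some $b\in K_t$ satisfies $q_b(u)\ge|u-t|^p$ for all $u\in J$ near $t$.*

*Proof.* Choose $b^\circ$ in the relative interior of $K$ and, for $t\in E$, a unit vector $b_t$ in the relative interior of $K_t$. A relative interior point stays in its cone when a small multiple of another element is subtracted. Hence both $q_{b^\circ}$ and $q_{b_t}$ dominate a positive multiple of $|u-t|^p$ near $t$. In particular, zeros of $q_{b^\circ}$ lying in $E$ are isolated, and we discard this countable set.

Put $\psi_b=q_b/q_{b^\circ}$. After splitting $E$ into countably many pieces, we may assume that it lies in a closed interval $J'\subset J$ on which $q_{b^\circ}>0$. We may also assume that, for a single $c>0$ and all $t\in E$,

- $\psi_{b_t}(u)\ge c|u-t|^p$ on $J'$;
- $K_t$ contains the ball of radius $c$ about $b_t$ in $\operatorname{span}K_t$.

Note that $\|\psi_b\|_{\mathcal H_\beta(J')}\le C\|b\|$.

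Let $\theta=p-1>\beta$ and $V_t=\operatorname{span}K_t\oplus\mathbb Rb^\circ$. The orthogonal complement $V_t^\perp$ in $\operatorname{span}K$ has dimension at most $d$. For $0<\epsilon<1$ and a small constant $c'$, let $S_t$ consist of all vectors $2b_t+\ell+\ell'$ with
$$\ell\in V_t,\quad\|\ell\|\le c',\qquad \ell'\in V_t^\perp,\quad\|\ell'\|\le c'\epsilon^{\theta-\beta}.$$
If $\beta>0$, we also require $|\psi_{\ell'}'(t)|\le c'\epsilon^\theta$. The permitted $\ell'$ contain a box in which at most one side has order $\epsilon^\theta$ and the others have order $\epsilon^{\theta-\beta}$. Thus, in $\operatorname{span}K$ and uniformly in $t$,
$$\operatorname{vol}S_t\gtrsim\epsilon^{\theta+(d-1)(\theta-\beta)}. \tag{5}$$

Write $\ell=\ell_0+\psi_\ell(t)b^\circ$ with $\ell_0\in\operatorname{span}K_t$. For small $c'$ we have $b_t+\ell_0\in K_t$. Therefore, if $b\in S_t$, $u\in J'$ and $r=|u-t|\ge\epsilon$, then
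$$\psi_b(u)-\psi_b(t)\ge cr^{1+\theta}-Cc'\big(\epsilon^\theta r+\epsilon^{\theta-\beta}r^{1+\beta}\big)>0 .$$
It follows that $S_t\cap S_{t'}=\emptyset$ when $|t-t'|\ge\epsilon$.

If $E$ had positive outer measure, it would contain $\gtrsim1/\epsilon$ points at mutual distances at least $\epsilon$. All the sets $S_t$ lie in a fixed ball, so (5) would force $\theta+(d-1)(\theta-\beta)\ge1$. This contradicts $\theta<\beta+(1-\beta)/d$. ∎

### 3.1. Proof of Theorem 2

Fix $p\in(1+\beta,p_*)$ and put $d=n-1$. For $0\le i\le k$, define
$$K^i=\{b:\ q_b\ge0\text{ on }I,\ q_b(t_1)=\dots=q_b(t_i)=0\}.$$
If $p(T)<p$, Lemma 5 gives a certificate of order $p$, which is a non-zero element of $K^k$. The $k$ integers $\dim K^{i-1}-\dim K^i$ then sum to at most $m-1<(n+1)k$, so one of them is at most $n=d+1$. For that $i$, the point $t_i$ lies in the null set given by Lemma 6 for the cone $K^{i-1}$. This cone depends only on $t_1,\dots,t_{i-1}$.

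For each $i$, the set of such $T$ is Borel. Indeed, each condition $\dim K^j\ge r$, and also property 2, defines a projection of a $\sigma$-compact set. By Fubini's theorem the set is null. Letting $p$ increase to $p_*$ along a sequence proves the first claim.

For a Chebyshev system we use the following fact [14, Chapter I, Theorem 4.2]. A non-trivial combination has at most $m-1$ zeros even when interior zeros without a sign change are counted twice.

Let $J=[0,a]$ with $0<a<1$, let $K=\{b:q_b\ge0\text{ on }J\}$, and fix $t\in(0,a)$ and distinct $u_1,\dots,u_{m-2}\in(a,1)$. For each $j$ and small $\eta>0$, choose a unit vector $b$ such that $q_b$ vanishes at $t$, $t+\eta$ and all $u_i$ with $i\ne j$. By the zero count, its sign can be chosen so that $q_b>0$ on $J\setminus[t,t+\eta]$.

A subsequential limit as $\eta\to0$ is a unit vector $b^j\in K_t$ with $q_{b^j}(u_i)=0$ for $i\ne j$. The zero at $t$ counts twice, so $q_{b^j}(u_j)\ne0$. Hence the $b^j$ are independent and $\dim K_t\ge m-2$.

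Lemma 6 with $\beta=0$ and $d=1$ now shows that, for each $p\in(1,2)$, almost no $t\in J$ belongs to a configuration with a certificate of order $p$. Let $a\to1$ and $p\to2$, and apply Lemma 5. ∎

### 3.2. Proof of Theorem 4

Fix a rational $p=1+\theta>1$ and a positive integer $A$. Let $E$ be the set of $T$ which support some $x$ with all $a_i\ge1/A$ and
$$d_{GW}(x,z)\le A\|\Phi(z-x)\|^{1/p}\quad\text{whenever } z\ge0,\ \|\Phi(z-x)\|\le1/A .$$
By countability, it suffices to prove that $\theta(m-k-1)\ge k$ if $E$ has positive outer measure.

Let $T\in E$ and $0<\epsilon<1$. Since $\int D_T\,\mathrm dz\le d_{GW}(x,z)$, separation gives a unit vector $b_T$ whose function $q_T=q_{b_T}$ satisfies
$$\int q_T\,\mathrm d(z-x)\ge(\epsilon/A)^p\quad\text{whenever } z\ge0,\ \int D_T\,\mathrm dz\ge\epsilon .$$
As in Lemma 5, $q_T\ge0$. Put $\lambda_T=\epsilon^{-1}\big((\epsilon/A)^p+\int q_T\,\mathrm dx\big)$. Testing with $z=\epsilon\delta_u/D_T(u)$, we obtain
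$$q_T\ge\lambda_TD_T,\qquad q_T(t_i)\le A\epsilon\lambda_T,\qquad\lambda_T\ge A^{-p}\epsilon^\theta. \tag{6}$$

Choose $T^0\in E$ such that every neighbourhood of $T^0$ meets $E$ in positive outer measure. The vectors $\Phi(t_i^0)$ are independent, since otherwise the amplitudes would not be unique. Fix a small $\eta>0$, less than a quarter of the separation of $T^0$. For small $\epsilon\le\eta$, select $\gtrsim\epsilon^{-k}$ points of $E$ which, in the maximum norm, lie within $\eta$ of $T^0$ and are $2A\epsilon$-separated.

Let $T,T'$ be two of them, and put $G=q_T-q_{T'}$ and $L=\operatorname{Lip}\Phi$. At an index with $|t_i-t_i'|\ge2A\epsilon$, (6) gives $G(t_i')-G(t_i)\ge\frac12(\lambda_T+\lambda_{T'})|t_i-t_i'|$. Hence
$$\lambda_T+\lambda_{T'}\le2L\|b_T-b_{T'}\|\le 4L. \tag{7}$$
For every $i$, we also have $G(t_i)\le A\epsilon\lambda_T$ and $G(t_i')\ge-A\epsilon\lambda_{T'}$. With (6) and (7), this yields
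$$|\langle b_T-b_{T'},\Phi(t_i^0)\rangle|\le C\eta\|b_T-b_{T'}\|,\qquad|\langle b_T,\Phi(t_i^0)\rangle|\le C\eta,$$
where $C$ depends only on $A$ and $L$.

Keep a proportion of the selected points, independent of $\epsilon$, whose vectors $b_T$ lie in a set of diameter $\eta$. Let $b^*$ be one of these vectors. Since they all have unit length,
$$|\langle b_T-b_{T'},b^*\rangle|\le\eta\|b_T-b_{T'}\|.$$
For small $\eta$, the vectors $\Phi(t_1^0),\dots,\Phi(t_k^0),b^*$ are uniformly independent. Projection onto their orthogonal complement then shrinks each difference $b_T-b_{T'}$ by at most a factor of two.

By (6) and (7), we obtain $\gtrsim\epsilon^{-k}$ points in the unit ball of $\mathbb R^{m-k-1}$ at mutual distances $\gtrsim\epsilon^\theta$. Letting $\epsilon\to0$ gives $\theta(m-k-1)\ge k$. ∎

## 4. CONSTRUCTION OF THE PERTURBED GAUSSIAN WINDOW

We first build an oscillation at one scale, then superpose rescaled copies, and finally insert the result into the window.

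**Lemma 7. (One scale)** *Let $d,M\ge2$ be integers and $P=M^{d-1}$. There are $2P$-periodic Lipschitz maps $\xi,e:\mathbb R\to\mathbb R^{d-1}$ and $\zeta:\mathbb R\to[-1,0]$ whose coordinates satisfy*
$$0\le\xi_l\le M,\quad\operatorname{Lip}\xi_l\le1,\quad|e_l|\le1,\quad\operatorname{Lip}e_l\le2,\quad\Big|\int_s^ue_l\Big|\le P \tag{8}$$
*for all $s,u$. Moreover, with $r=|u-s|$,*
$$\int_s^u\big[\zeta(w)-\zeta(s)+\langle\xi(w)-\xi(s),e(w)\rangle\big]\mathrm dw\ \ge\ \tfrac18\min(r,r^2)-\min\Big(\frac{r^2}P,\,2dMr\Big). \tag{9}$$

*Proof.* We work with $d$ coordinates and remove the last one at the end. Put $\pi_l(s)=\operatorname{dist}(s,2M^l\mathbb Z)$ for $1\le l<d$, and $\pi_d(s)=s$. For $s\notin\mathbb Z$, define
$$\tilde e_l(s)=\pi_l'(s)\in\{\pm1\},\qquad\tilde\xi_l(s)=\lfloor\pi_l(s)/M^{l-1}\rfloor .$$
These functions are constant between consecutive integers, and $\tilde\xi$ runs through the reflected Gray code in base $M$.

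At an integer $j$, let $l\le d$ be the largest index with $M^{l-1}\mid j$. Then $\tilde\xi_l$ jumps by $\tilde e_l$, the $\tilde e_i$ with $i<l$ change sign, and nothing else changes.

Let $\xi(s)$ and $e(s)$ be the averages of $\tilde\xi$ and $\tilde e$ over $[s-\frac12,s+\frac12]$. Then (8) holds for $l<d$. We claim that
$$B(s,u):=\int_s^u\langle\xi(w)-\xi(s),e(w)\rangle_{\mathbb R^d}\,\mathrm dw\ge\tfrac18\min(r,r^2). \tag{10}$$

*The case $r\le1$.* For almost every $w'$, the vector $\xi'(w')$ has exactly one non-zero coordinate, say the $l$-th, and this equals $e_l(w')=\pm1$. Hence $\langle\xi'(w'),e(w)\rangle\ge1-2|w-w'|$. Integrating twice gives $B\ge r^2/2-r^3/3\ge r^2/6$.

*The case $r\ge1$.* For a cell $Z=[j-1,j]$ with midpoint $a$, put
$$A_Z(w)=\int_a^w\langle\tilde\xi(w')-\tilde\xi(a),\tilde e(w')\rangle\,\mathrm dw'=\sum_{l=1}^d\Gamma_l,$$
where $\Gamma_l$ is the contribution of coordinate $l$. Let $Z_l$ be the interval $[iM^{l-1},(i+1)M^{l-1}]$, $i\in\mathbb Z$, containing $\pi_l(Z)$. A change of variables gives
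$$\Gamma_l=\int_{\pi_l(a)}^{\pi_l(w)}\big(\lfloor y/M^{l-1}\rfloor-\tilde\xi_l(a)\big)\,\mathrm dy\ge\operatorname{dist}(\pi_l(w),Z_l).$$

Write $\omega_l=\operatorname{dist}(\pi_l(w),\pi_l(Z))$, so that $\omega_1\le\Gamma_1$. For $l\ge2$, let $y$ be the point of $Z_l$ nearest to $\pi_l(w)$. The map $\pi_{l-1}$ is 1-Lipschitz, is an isometry on $Z_l$, and satisfies $\pi_{l-1}\circ\pi_l=\pi_{l-1}$. Therefore
$$\omega_l\le\Gamma_l+\operatorname{dist}(\pi_{l-1}(y),\pi_{l-1}(Z))\le2\Gamma_l+\omega_{l-1}.$$
Summing over $l$ gives $A_Z(w)\ge\frac12\operatorname{dist}(w,Z)$.

Now write $s=j-\frac12+\lambda$ with $0\le\lambda\le1$. Let $A=(1-\lambda)A_{[j-1,j]}+\lambda A_{[j,j+1]}$, and let $\bar A$ be its centred moving average of width one. Since $\tilde\xi_l$ and $\tilde e_l$ never jump together, the moving average of $\langle\tilde\xi,\tilde e\rangle$ is $\langle\xi,e\rangle$. Hence $B(s,u)=\bar A(u)-\bar A(s)$.

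On $[j-1,j+1]$ we have $A(w)=(1-\lambda)(w-j)_++\lambda(j-w)_+$, so $\bar A(s)=\lambda(1-\lambda)/2\le\frac18$. The bound on $A_Z$ and the triangle inequality give $A(w)\ge\frac12|w-s|-\frac14$ for all $w$, so $\bar A(u)\ge\frac r2-\frac14$. Thus $B\ge\frac r2-\frac38\ge\frac r8$, which proves (10).

Finally, put $\zeta(s)=\xi_d(s)-s/P\in[-1,0]$ and keep only the first $d-1$ coordinates of $\xi$ and $e$. Since $e_d=1$, the left side of (9) equals $B(s,u)-r^2/(2P)$. By (8), it is also at least $-dMr$. These two bounds imply (9). ∎

For a $C^1$ function $f$, write $R[f](t,u)=f(u)-f(t)-f'(t)(u-t)$.

**Proposition 8. (Growth of order below two at every point)** *Let $d\ge2$, $h>0$ and $1+\beta+(1-\beta)/d<p<2$. There are $\beta'>\beta$, $h$-periodic $C^{1,\beta'}$ maps $U:\mathbb R\to\mathbb R$ and $f:\mathbb R\to\mathbb R^{d-1}$, a bounded map $v:\mathbb R\to\mathbb R^{d-1}$, and $c,C>0$ such that*
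$$R[U](t,u)-\langle v(t),R[f](t,u)\rangle\ge c|u-t|^p-C|u-t|^2\qquad\text{for all }t,u. \tag{11}$$

*Proof.* Rescaling the variable changes only the constants, so we construct maps of period $2P$.

*Parameters.* Choose $\beta_1\in(\beta,1)$ with $1+\beta_1+(1-\beta_1)/d<p$. Put $a=1/(112d)$ and
$$\kappa^{-1}=\big\lceil M^{d\beta_1/(1-\beta_1)}\big\rceil,\qquad N=M^d/\kappa,\qquad\rho=a\kappa/M .$$
Define $\beta'$ and $\theta$ by $\kappa=N^{-\beta'}$ and $\rho=N^{-\theta}$. Then
$$\theta=\beta'+\frac{1-\beta'}d+\frac{\log(1/a)}{\log N},$$
and $\beta'\to\beta_1$ as $M\to\infty$. Fix $M$ so large that $\kappa\le a$, $\beta'>\beta$ and $1+\theta<p$.

*The functions.* Using Lemma 7, define for $j\ge0$
$$e^{(j)}(t)=\kappa^je(N^jt),\quad v^{(j)}(t)=(\rho/\kappa)^j\xi(N^jt),\quad\zeta^{(j)}(t)=\rho^j\zeta(N^jt),$$
and set
$$v=\sum_jv^{(j)},\qquad f'=\sum_je^{(j)},\qquad U'=\sum_j\Big(\zeta^{(j)}+\sum_{i\le j}\langle v^{(i)},e^{(j)}\rangle\Big)-\text{const}.$$
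The constant is chosen so that $U'$ has mean zero. By (8), $f'$ has mean zero too. Since $N$ is an integer, $f$ and $U$ are $2P$-periodic.

In the series for $f'$ and $U'$, the $j$-th term has supremum $O(\kappa^j)$ and Lipschitz constant $O(\kappa^jN^j)$. Splitting the sums where $N^j|u-t|\approx1$ shows that $f'$ and $U'$ are $\beta'$-Hölder.

*The estimate.* Put $r=|u-t|$ and $\mu_j=\rho^j\min(r,N^jr^2)$. The left side of (11) is the integral, over $w$ from $t$ to $u$, of
$$\begin{aligned}&\sum_j\big[\zeta^{(j)}(w)-\zeta^{(j)}(t)+\langle v^{(j)}(w)-v^{(j)}(t),e^{(j)}(w)\rangle\big]\\&\quad+\sum_{i<j}\langle v^{(i)}(w)-v^{(i)}(t),e^{(j)}(w)\rangle-\sum_{i>j}\langle v^{(i)}(t),e^{(j)}(w)-e^{(j)}(t)\rangle .\end{aligned}$$

By (9), term $j$ of the first sum contributes at least
$$\mu_j/8-\rho^j\min(N^jr^2/P,\,2dMr).$$
The subtracted quantity is at most $r^2$ for $j=0$. It is at most $a\mu_{j-1}$ for $j\ge1$, because $\rho N/P=a$ and $2dM\le N/P$.

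In the second sum, each coordinate of term $(i,j)$ contributes
$$\int_t^u(v_l^{(i)})'(w')\int_{w'}^ue_l^{(j)}(w)\,\mathrm dw\,\mathrm dw' .$$
By (8) and $P\le N$, its modulus is at most
$$(\rho/\kappa)^iN^i\,r\,\kappa^j\min(r,PN^{-j})\le\kappa^{j-i}\mu_i .$$
Summing over coordinates and over $j>i$ gives at most $2da\mu_i$.

In the third sum, (8) bounds the modulus of the contribution of term $(i,j)$ by $2dM(\rho/\kappa)^{i-j}\mu_j$. Since $\rho/\kappa=a/M$, summing over $i>j$ gives at most $4da\mu_j$.

The left side of (11) is therefore at least
$$\Big(\frac18-7da\Big)\sum_j\mu_j-r^2=\frac1{16}\sum_j\mu_j-r^2 .$$
For $0<r\le1$, the least $j$ with $N^jr\ge1$ has $\mu_j\ge N^{-\theta}r^{1+\theta}\ge N^{-\theta}r^p$. For $r>1$, use $r^p\le r^2$. ∎

### 4.1. Proof of Theorem 3

Let $h=1/(m-1)$. If $p<2$, then $n\ge3$, and we take $U,f,v$ from Proposition 8 with $d=n-1$. If $p\ge2$, we take them to be zero. For small $\tau>0$, define
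$$\phi(t)=g(t)+\tau\sum_{l=1}^{n-2}f_l(t)\,g(t-2l)+\tau^2U(t)\,g(t+2). \tag{12}$$
This window is $C^1$ and tends to $g$ in $\mathcal H_\beta([-1,1])$ as $\tau\to0$. In particular, it is positive there for small $\tau$. All estimates below are uniform over the compact set of $\Delta$-separated configurations $T$.

*The certificate.* We use only the first $nk+1$ samples. Put $Q(u)=\sum_{j\le nk+1}b_jg(u-s_j)$. Since $f$ and $U$ are $h$-periodic,
$$q_b(u)=Q(u)+\tau\sum_lf_l(u)Q(u-2l)+\tau^2U(u)Q(u+2).$$
We impose the $nk+1$ linear conditions
$$q_b(t_i)=q_b'(t_i)=0,\qquad Q(t_i-2l)=-\tau v_l(t_i)Q(t_i+2),\qquad Q(2)=1, \tag{13}$$
for $1\le i\le k$ and $1\le l\le n-2$.

The quotient $Q/g$ is an arbitrary polynomial of degree at most $nk$ in $X(u)=e^{2hu/\sigma^2}$. At $\tau=0$, (13) is thus a Hermite interpolation problem. Its unique solution $Q_0$ is a positive multiple of
$$g(u)\prod_i\big(X(u)-X(t_i)\big)^2\prod_{i,l}\big(X(u)-X(t_i-2l)\big).$$
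All the simple zeros lie in $(-\infty,-1]$. Hence $Q_0\ge cD_T^2$ on $I$ and $Q_0\ge c$ on $[2,3]$.

By compactness, the matrices of (13) at $\tau=0$ have uniformly bounded inverses. Since $f,f',U,U'$ and $v$ are bounded, these matrices change by $O(\tau)$ for $\tau>0$. So for small $\tau$, (13) has a solution $b$ within $O(\tau)$ of the coefficients of $Q_0$.

Let $u\in I$, let $t$ be its nearest source, and put $r=|u-t|$. For $\psi\in C^1$ and $H\in C^2$ we have, with all remainders evaluated at $(t,u)$,
$$\begin{aligned}R[\psi H]&=H(t)R[\psi]+\psi(u)R[H]+(\psi(u)-\psi(t))H'(t)(u-t)\\&=H(t)R[\psi]+O(r^2).\end{aligned}$$
Together with (13), this gives
$$q_b(u)=R[q_b]=Q_0(u)+\tau^2Q(t+2)\big(R[U]-\langle v(t),R[f]\rangle\big)+O(\tau r^2).$$

Fix $\tau$ so small that $Q_0(u)\ge cr^2$ absorbs both the error term and the negative term in (11). Then $q_b\ge c\tau^2D_T^p$ on $I$. When $p\ge2$, the same bound follows from $q_b=Q_0$. Since $q_b$ vanishes on $T$,
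$$c\tau^2\int D_T^p\,\mathrm dz\le\int q_b\,\mathrm d(z-x)\le2\|b\|\delta,$$
which is (3).

*The Wasserstein bound.* Positivity of $\phi$ gives $\|z\|_{TV}\le C(\|x\|_{TV}+\delta)$. Let $\bar z$ be obtained from $z$ by moving all mass to a nearest source. By (3) and Hölder's inequality,
$$d_{GW}(z,\bar z)\le W:=\int D_T\,\mathrm dz\le\|z\|_{TV}^{1-1/p}(C\delta)^{1/p}.$$
Moreover, $\|\Phi(\bar z-x)\|\le2\delta+W\operatorname{Lip}\Phi$.

The Gaussian matrix $[g(t_i-s_j)]$ is a rescaled Vandermonde matrix of rank $k$. By compactness, the least singular value of $[\phi(t_i-s_j)]$ is uniformly positive, provided $\tau$ was chosen small enough. Thus $\|\bar z-x\|_{TV}\le C(\delta+W)$, and the triangle inequality gives (4). ∎
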